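\documentclass{amsart}
\usepackage{amssymb, amsmath}
\usepackage{hyperref}

\newcommand\bR{\mathbb{R}}
\newcommand\bP{\mathbb{P}}
\newcommand\bE{\mathbb{E}}
\newcommand{\Rd}{{\rm d}}
\newcommand{\idc}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eT}{^{\mathsf{T}}}
\newcommand\eps{\varepsilon}
\newcommand{\ts}{{\theta^*}}
\newcommand{\Lip}{{\rm Lip}}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[LAN for neurons by coupling]{A short proof of the LAN property for the jump rate of mean field interacting neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ spiking neurons in mean-field interaction, observed on a fixed time interval, whose spiking rate depends on an unknown parameter in $\bR^d$. Duarte, Loukianova and Velleret proved that this model is locally asymptotically normal (LAN) as $N\to\infty$, using propagation of chaos on the Skorokhod space and a functional limit theorem for martingales. We give a short proof that uses neither. One Gr\"onwall estimate at fixed times reduces both the score and the empirical information to sums of i.i.d.\ variables, to which the ordinary central limit theorem and law of large numbers apply. As a complement, a truncated form of the estimate covers unbounded resets and gives the convergence of moments of the maximum likelihood estimator, which those authors obtained without resets.

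\textbf{AMS Classification 2020:} 62F12, 60G55 (primary); 60K35, 62C20 (secondary)
\end{abstract}

\maketitle

\section{Introduction}

A large network of similar, weakly coupled neurons is well approximated by independent copies of a single nonlinear process, its mean-field limit (see \cite{DGLP}, \cite{FL}, \cite{ADF}). For the statistician, this suggests that observing the network should be much like observing an i.i.d.\ sample. The present note turns this suggestion into a proof.

In the model we study, a neuron with membrane potential $x$ spikes at rate $f_\theta(x)$. Its potential then jumps by $\varphi(x)$, and all the other neurons receive a random input of order $1/N$. Between spikes the potentials follow a deterministic flow. The parameter $\theta$ is to be estimated from the observation of the $N$ neurons on a fixed interval $[0,t]$, as $N\to\infty$.

Local asymptotic normality (LAN) is a classical topic for counting processes, see for instance \cite{Dz}. For mean-field diffusions it was proved by Della Maestra and Hoffmann \cite{DMH}. Nash, Pavliotis and Kantas \cite{NPK} treat diffusions with several species, and point out that the local asymptotics are those of independent particles whose mean field is frozen at the true parameter.

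For the neuronal model, the LAN property is the main theorem of Duarte, Loukianova and Velleret \cite[Theorem 2.4]{DLV}. Their proof, the only one we know of, relies on two separate limit theorems on path space. The convergence of the information is deduced, through a continuity argument in the Skorokhod topology, from the propagation of chaos theorem of \cite{ADF}, which in turn uses an intermediate particle system and the Wasserstein bounds of \cite{FG}. The convergence of the score is deduced from the functional martingale limit theorem \cite[VIII.3.22]{JS}.

In this note, one elementary estimate replaces both. We drive the network and $N$ independent limit neurons by the same Poisson measures. The two spike records then differ by $O(\sqrt N)$ spikes on average. This looks too crude for a central limit theorem, since $\sqrt N$ is also the size of the unnormalized score. But the score is a \emph{compensated} sum over spikes, so that the discrepancy contributes to the \emph{variance} of the error, where $o(N)$ is enough. The score is therefore asymptotically an i.i.d.\ sum, and the same bound shows this for the information. The proof needs only the mean and variance of a Poisson integral, Gr\"onwall's lemma, and the limit theorems for i.i.d.\ variables.

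These ingredients are classical. The coupling is that of Sznitman \cite{Sz}, in the $L^1$ form used for jumps by Graham \cite{Gr}; it also appears in \cite{ADF} and, for $\varphi\equiv0$, in \cite[Lemma 6.3]{DLV}. We compare the interaction directly with an i.i.d.\ average, as Delattre, Fournier and Hoffmann do for Hawkes processes \cite[Theorem 8]{DFH}. The Taylor expansion of the likelihood is the usual one, as in \cite{DLV}. The simplification comes from applying the coupling to the score itself.

Section~\ref{sec_results} contains the model and the statements. The coupling is carried out in Section~\ref{sec_aux}, and the proof of the LAN property is completed in Section~\ref{sec_lan}. Section~\ref{sec_MLE}, which that proof does not use, deals with unbounded resets and with the maximum likelihood estimator (MLE).

\section{Model, assumptions and main results}\label{sec_results}

The setting and the numbering of the assumptions follow \cite{DLV}. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $v^{\otimes2}=vv\eT$. Constants $C$ may change from line to line and never depend on $N$.

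\subsection{Finite system}
Let $\nu$ be a probability measure on $\bR$. Let $\pi^1,\pi^2,\dots$ be independent Poisson random measures on $\bR_+\times\bR_+\times\bR$ with intensity $\Rd r\,\Rd z\,\nu(\Rd u)$, and let $\tilde\pi^i$ be the compensated measures. We write $\int_0^sG\,\Rd\pi^i$ for the integral of $G(r,z,u)$ over $(0,s]\times\bR_+\times\bR$. The potentials $X^1,\dots,X^N$ solve
\begin{equation}\label{eq_finite}
\begin{split}
X^i_s=X^i_0+\int_0^sb(X^i_r)\,\Rd r
&+\int_0^s\varphi(X^i_{r-})\idc{z\le f_\theta(X^i_{r-})}\,\Rd\pi^i\\
&+\frac1N\sum_{j\ne i}\int_0^su\,\idc{z\le f_\theta(X^j_{r-})}\,\Rd\pi^j .
\end{split}
\end{equation}

\begin{ass}\label{a1}
The parameter $\theta$ ranges over a compact set $\Theta\subset\bR^d$ whose interior $\mathring\Theta$ is not empty.
\end{ass}

\begin{ass}\label{a2}
The functions $b$, $\varphi$ and $f_\theta$ are Lipschitz, and $\varphi$ and $f_\theta$ are bounded. The $X^i_0$ are i.i.d., square integrable, and independent of the Poisson measures.
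\end{ass}

\begin{ass}\label{a3}
The law $\nu$ has a finite second moment and no atom at $0$.
\end{ass}

As the rate is bounded, only finitely many Poisson atoms matter on $[0,t]$, and \eqref{eq_finite} is solved from one atom to the next.

\subsection{Limit system}
With $m=\int u\,\nu(\Rd u)$, the limit neurons solve
\begin{equation}\label{eq_limit}
\bar X^i_s=X^i_0+\int_0^sb(\bar X^i_r)\,\Rd r
+\int_0^s\varphi(\bar X^i_{r-})\idc{z\le f_\theta(\bar X^i_{r-})}\,\Rd\pi^i
+m\int_0^s\bar\mu^\theta_r[f_\theta]\,\Rd r,
\end{equation}
where $\bar\mu^\theta_r$ is the law of $\bar X^i_r$. Under Assumptions~\ref{a2} and~\ref{a3} this equation has a unique strong solution \cite[Section 3.1]{ADF}; a proof is also included in Section~\ref{sec_reset}. Each $\bar X^i$ is the same function of $(X^i_0,\pi^i)$, so the pairs $(\bar X^i,\pi^i)$ are i.i.d.

\subsection{Main results}
Fix $t>0$. We observe on $[0,t]$ the trajectory of each neuron $i\le N$, with its spike times $T^i_1<T^i_2<\cdots$. The law of the observation is denoted by $\bP^\theta_N$.

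\begin{ass}\label{a4}
We have $\inf_{\theta,x}f_\theta(x)>0$, and the constants $B_0=\sup_{\theta,x}f_\theta(x)$ and $B_L=\sup_\theta\|f_\theta\|_\Lip$ are finite. The map $\theta\mapsto f_\theta(x)$ is differentiable, with a gradient $\dot f_\theta(x)$ that is bounded in $(\theta,x)$.
\end{ass}

\begin{ass}\label{a5}
For some constant $C$ and all $\theta,\theta'\in\Theta$,
\[
\Big\|\frac{f_\theta}{f_{\theta'}}-1-(\theta-\theta')\eT\frac{\dot f_{\theta'}}{f_{\theta'}}\Big\|_\infty\le C|\theta-\theta'|^2 .
\]
\end{ass}

As in \cite[(5)]{DLV}, the likelihood ratio of $\bP_N^\theta$ to $\bP_N^\ts$ is the standard one for point processes \cite{Ja}:
\begin{equation}\label{eq_L}
\log L_t^{\theta/\ts}=\sum_{i=1}^N\sum_{n:\,T^i_n\le t}\log\frac{f_\theta}{f_\ts}\big(X^i_{T^i_n-}\big)-\sum_{i=1}^N\int_0^t(f_\theta-f_\ts)(X^i_s)\,\Rd s .
\end{equation}
The limiting Fisher information is
\[
I_t^\ts=\int_0^t\bar\mu_s^\ts\big[(\dot f_\ts)^{\otimes2}/f_\ts\big]\,\Rd s .
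\]

\begin{ass}\label{a6}
Every $I_t^\ts$, $\ts\in\Theta$, belongs to the set $\mathcal M^d_+$ of symmetric positive definite matrices.
\end{ass}

The following is \cite[Theorem 2.4]{DLV}.

\begin{theorem}\label{th_LAN}
Grant Assumptions~\ref{a1} to~\ref{a6} and let $\ts\in\Theta$. There are statistics $\Delta_t^{N,\ts}\in\bR^d$ and $I_t^{N,\ts}\in\mathcal M^d_+$ such that, under $\bP_N^\ts$,
\[
\Delta_t^{N,\ts}\to\mathcal N(0,I_t^\ts)\ \text{ in law},\qquad I_t^{N,\ts}\to I_t^\ts\ \text{ in probability},
\]
and, for every $h\in\bR^d$,
\begin{equation}\label{eq_LAN}
\log L_t^{(\ts+h/\sqrt N)/\ts}=h\eT\Delta_t^{N,\ts}-\tfrac12h\eT I_t^{N,\ts}h+o_{\bP_N^\ts}(1).
\end{equation}
\end{theorem}

The expansion is understood along those $N$ for which $\ts+h/\sqrt N\in\Theta$. For $\ts\in\mathring\Theta$ this includes all large $N$.

We add two complements. The first covers the reset to zero, $\varphi(x)=-x$, which is considered in \cite[Remark 2.1]{DLV} for initial conditions with exponential moments.

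\begin{proposition}\label{prop_reset}
Equation \eqref{eq_limit} remains well posed, and Theorem~\ref{th_LAN} remains true, if the Lipschitz function $\varphi$ is unbounded.
\end{proposition}

The second concerns the MLE $\hat\theta^N_t$, that is, any measurable maximizer of \eqref{eq_L} over $\theta\in\Theta$. It requires identifiability.

\begin{ass}\label{a7}
If $\theta\ne\theta'$, then $\int_0^t\bar\mu_s^{\theta'}\big[|f_\theta/f_{\theta'}-1|\big]\,\Rd s>0$.
\end{ass}

\begin{theorem}\label{th_MLE}
Grant Assumptions~\ref{a1} to~\ref{a7}, with $\varphi$ possibly unbounded, and let $\theta_N\to\ts\in\mathring\Theta$. Under $\bP_N^{\theta_N}$, the sequence $\sqrt N(\hat\theta^N_t-\theta_N)$ converges in law to $\mathcal N(0,(I_t^\ts)^{-1})$. It is bounded in $L^p$ for every $p\ge2$ such that $\int|u|^p\,\nu(\Rd u)<\infty$.
\end{theorem}

\begin{remark}
Let $w$ be an almost everywhere continuous loss function with $|w(x)|\le C(1+|x|^q)$ for some $q<p$, and let $\xi$ be a standard Gaussian vector. Since $(\theta_N)$ is arbitrary, Theorem~\ref{th_MLE} and uniform integrability give
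\[
\lim_{\delta\to0}\limsup_{N\to\infty}\sup_{|\theta-\ts|\le\delta}
\Big|\bE_{\bP_N^\theta}\,w\big(\sqrt N(I_t^\ts)^{1/2}(\hat\theta^N_t-\theta)\big)-\bE\,w(\xi)\Big|=0 .
\]
For such losses, this yields the local minimax statements of \cite[Theorems 2.8 and 2.9(i)]{DLV}, without the second derivatives assumed in the former or the condition $\varphi\equiv0$ assumed in the latter. We do not discuss the global statement \cite[Theorem 2.9(ii)]{DLV}.
\end{remark}

\section{Auxiliary results}\label{sec_aux}

Fix $\ts\in\Theta$ and write $f=f_\ts$ and $\bar\mu=\bar\mu^\ts$. We solve \eqref{eq_finite} and \eqref{eq_limit} at $\ts$, with the same initial values and the same Poisson measures.

We use two basic properties of Poisson integrals of predictable processes \cite[Section II.3]{IW}. The \emph{compensation formula} says that, for $G$ nonnegative or integrable, $\int_0^sG\,\Rd\pi^i$ has mean $\bE\int_0^s\!\iint G\,\nu(\Rd u)\,\Rd z\,\Rd r$. The \emph{isometry} says that, for square integrable $G^i$, the sum $\sum_i\int_0^sG^i\,\Rd\tilde\pi^i$ is centered with covariance $\sum_i\bE\int_0^s\!\iint(G^i)^{\otimes2}\,\nu(\Rd u)\,\Rd z\,\Rd r$.

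\subsection{Coupling}
For a bounded Borel function $g$ on $\bR$, scalar or vector valued, put
\[
H^i_g(s,z)=g(X^i_{s-})\idc{z\le f(X^i_{s-})},\qquad
\bar H^i_g(s,z)=g(\bar X^i_{s-})\idc{z\le f(\bar X^i_{s-})} .
\]
Cutting the integral at the smaller of the two rates gives
\begin{equation}\label{eq_thin}
\int_0^\infty|H^i_g-\bar H^i_g|\,\Rd z\le B_0\,|g(X^i_{s-})-g(\bar X^i_{s-})|+\|g\|_\infty\,|f(X^i_{s-})-f(\bar X^i_{s-})| .
\end{equation}

\begin{lemma}\label{lem_coupling}
For all $i\le N$ and $s\le t$, we have $\bE|X^i_s-\bar X^i_s|\le C/\sqrt N$.
\end{lemma}

\begin{proof}
The variables $U^j_s=\int_0^su\bar H^j_1\,\Rd\pi^j$, $j\ge1$, are i.i.d., with second moment bounded on $[0,t]$. Their mean is the last term of \eqref{eq_limit}. Subtracting \eqref{eq_limit} from \eqref{eq_finite} therefore gives
\begin{align*}
X^i_s-\bar X^i_s={}&\int_0^s\big(b(X^i_r)-b(\bar X^i_r)\big)\,\Rd r+\int_0^s(H^i_\varphi-\bar H^i_\varphi)\,\Rd\pi^i\\
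&+\frac1N\sum_{j\ne i}\int_0^su\,(H^j_1-\bar H^j_1)\,\Rd\pi^j
+\Big(\frac1N\sum_{j\ne i}U^j_s-\bE U^1_s\Big).
\end{align*}
Let $y(s)=\max_i\bE|X^i_s-\bar X^i_s|$. The last three terms are dominated on $[0,t]$ by an integrable variable, so $y$ is bounded, by Gr\"onwall's lemma applied pathwise.

The last term has $L^1$ norm at most $({\rm Var}(U^1_s)/N)^{1/2}+|\bE U^1_s|/N\le C/\sqrt N$. For the two Poisson integrals we use the compensation formula and \eqref{eq_thin}, with $g=\varphi$ and $g=1$. This yields
\[
y(s)\le\Big(\|b\|_\Lip+B_0\|\varphi\|_\Lip+B_L\|\varphi\|_\infty+B_L\int|u|\,\nu(\Rd u)\Big)\int_0^sy(r)\,\Rd r+\frac C{\sqrt N},
\]
and Gr\"onwall's lemma concludes.
\end{proof}

\subsection{Reduction to independent neurons}
Let $\Lambda$ be the finite measure on $\bR$ given by $\Lambda(g)=\int_0^t\bar\mu_s[gf]\,\Rd s$, and put
\[
\Lambda_N(g)=\frac1N\sum_{i=1}^N\int_0^t(gf)(X^i_s)\,\Rd s,\qquad
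Z_N(g)=\frac1{\sqrt N}\sum_{i=1}^N\int_0^tH^i_g\,\Rd\tilde\pi^i .
\]
Both are linear in $g$. Both are functions of the observation, because
\begin{equation}\label{eq_spikes}
\sum_{i=1}^N\sum_{n:\,T^i_n\le t}g\big(X^i_{T^i_n-}\big)=\sqrt N\,Z_N(g)+N\Lambda_N(g).
\end{equation}
From $f\le B_0$ and the isometry,
\begin{equation}\label{eq_bounds}
|\Lambda_N(g)|\le tB_0\|g\|_\infty,\qquad\bE|Z_N(g)|^2\le tB_0\|g\|_\infty^2 .
\end{equation}

\begin{proposition}\label{prop_iid}
If $g$ is bounded and uniformly continuous, then $\Lambda_N(g)\to\Lambda(g)$ in probability and $Z_N(g)\to\mathcal N(0,\Lambda(g^{\otimes2}))$ in law.
\end{proposition}

\begin{proof}
Define $\bar\Lambda_N$ and $\bar Z_N$ in the same way from the limit neurons. Then $\bar\Lambda_N(g)$ is an average of bounded i.i.d.\ variables with mean $\Lambda(g)$, and $\bar Z_N(g)$ is a normalized sum of centered i.i.d.\ variables with covariance $\Lambda(g^{\otimes2})$. For these, the two claims are the law of large numbers and the central limit theorem.

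Both errors are controlled by the single quantity
\[
e_N(g)=\frac1N\sum_{i=1}^N\int_0^t\!\int_0^\infty|H^i_g-\bar H^i_g|\,\Rd z\,\Rd s .
\]
Indeed, $\int H^i_g\,\Rd z=(gf)(X^i_{s-})$ and $|H^i_g-\bar H^i_g|\le2\|g\|_\infty$, so the triangle inequality and the isometry give
\begin{equation}\label{eq_errors}
|\Lambda_N(g)-\bar\Lambda_N(g)|\le e_N(g),\qquad
\bE|Z_N(g)-\bar Z_N(g)|^2\le2\|g\|_\infty\,\bE\,e_N(g).
\end{equation}
For every $\eps>0$ there is $C_\eps$ such that $|g(x)-g(x')|\le\eps+C_\eps|x-x'|$ for all $x,x'$. By \eqref{eq_thin} and Lemma~\ref{lem_coupling}, $\limsup_N\bE\,e_N(g)\le tB_0\eps$. Hence $\bE\,e_N(g)\to0$.
\end{proof}

\section{Proof of the LAN property}\label{sec_lan}

\begin{proof}[Proof of Theorem~\ref{th_LAN}]
Let $\psi=\dot f_\ts/f$. This function is bounded, and $I_t^\ts=\Lambda(\psi^{\otimes2})$. With $\rho=f_\theta/f$ and $\kappa(x)=x-1-\log x$, formulas \eqref{eq_L} and \eqref{eq_spikes} give
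\begin{equation}\label{eq_exact}
\log L_t^{\theta/\ts}=Z_N\big(\sqrt N\log\rho\big)-\Lambda_N\big(N\kappa(\rho)\big).
\end{equation}
Take $\theta=\ts+h/\sqrt N\in\Theta$. By Assumption~\ref{a5}, uniformly on $\bR$,
\begin{equation}\label{eq_unif}
\sqrt N(\rho-1)=h\eT\psi+O(N^{-1/2}).
\end{equation}
Hence $\sqrt N\log\rho=h\eT\psi+O(N^{-1/2})$ and $N\kappa(\rho)=\frac12(h\eT\psi)^2+O(N^{-1/2})$, again uniformly. By \eqref{eq_bounds},
\begin{equation}\label{eq_expansion}
\big\|\log L_t^{\theta/\ts}-Z_N(h\eT\psi)+\tfrac12\Lambda_N\big((h\eT\psi)^2\big)\big\|_2=O(N^{-1/2}).
\end{equation}
This is \eqref{eq_LAN}, with
\begin{equation}\label{eq_stats}
\Delta_t^{N,\ts}=Z_N(\psi),\qquad I_t^{N,\ts}=\Lambda_N(\psi^{\otimes2})+N^{-1}{\rm Id}\in\mathcal M^d_+ .
\end{equation}
If $\ts\in\mathring\Theta$, then \eqref{eq_unif} holds for every $h$, and shows that each coordinate of $\psi$ is a uniform limit of Lipschitz functions. So $\psi$ is uniformly continuous. Proposition~\ref{prop_iid}, applied to $\psi$ and $\psi^{\otimes2}$, gives the two required convergences, and the theorem is proved for interior points.

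At a boundary point of an arbitrary compact set, \eqref{eq_unif} may be available in too few directions. Let $P$ be the orthogonal projection onto the subspace $V$ of all $h$ for which $h\eT\psi$ is uniformly continuous. By \eqref{eq_unif}, $V$ contains every $h$ such that $\ts+h/\sqrt N\in\Theta$ for infinitely many $N$. Choose bounded Lipschitz functions $g_k\to\psi$ in $L^2(\Lambda)$, and set $\psi^{(k)}=P\psi+({\rm Id}-P)g_k$. Proposition~\ref{prop_iid} applies to each $\psi^{(k)}$ and $(\psi^{(k)})^{\otimes2}$, and $\Lambda((\psi^{(k)})^{\otimes2})\to I_t^\ts$. So the two convergences hold if we replace $\psi$ in \eqref{eq_stats} by $\psi^{(k_N)}$, with $k_N\to\infty$ slowly enough. Since $h\eT\psi^{(k)}=h\eT\psi$ for $h\in V$, the expansion \eqref{eq_expansion} is unchanged.
\end{proof}

\section{Resets and Maximum Likelihood estimator}\label{sec_MLE}

From now on $\varphi$ is only assumed to be Lipschitz. The limit neurons are still run at $\ts$, but the finite system is run at $\theta_N$, where $\gamma_N=|\theta_N-\ts|\to0$. Accordingly, $f_{\theta_N}$ replaces $f$ in $H^i_g$, $\Lambda_N$ and $Z_N$, and in the rate evaluated at $X^i_{s-}$ in \eqref{eq_thin}. Then \eqref{eq_thin}--\eqref{eq_errors} remain valid. Assumptions~\ref{a1}, \ref{a4} and~\ref{a5} give $\|f_\theta-f_{\theta'}\|_\infty\le C|\theta-\theta'|$ on $\Theta$.

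We need one more tool. If $q\ge2$ and the $G^i$ are predictable with $|G^i|\le a(u)\idc{z\le B_0}$, then
\begin{equation}\label{eq_BDG}
\Big\|\sup_{s\le t}\Big|\frac1{\sqrt N}\sum_{i=1}^N\int_0^sG^i\,\Rd\tilde\pi^i\Big|\Big\|_q\le C_q\|a\|_{L^q(\nu)} .
\end{equation}
This follows from the Burkholder--Davis--Gundy inequality $\|\sup_{s\le t}|M_s|\|_q^2\le C_q\|[M]_t\|_{q/2}$ \cite[Theorem 20.12]{Ka}. Indeed, $[M]_t$ is here at most the average of the compound Poisson variables $\int_0^ta(u)^2\idc{z\le B_0}\,\Rd\pi^i$, each of which has $L^{q/2}$ norm at most $C_q\|a\|^2_{L^q(\nu)}$.

\subsection{Unbounded resets}\label{sec_reset}
We truncate the distance at $1$, a familiar device. Suppose that $Y_s=\int_0^s\beta_r\,\Rd r+\int_0^sG\,\Rd\pi^i+R_s$, with $|\beta|\le\|b\|_\Lip|Y|$ and $R$ c\`adl\`ag. Then $Y^*_s=1\wedge\sup_{r\le s}|Y_r|$ satisfies
\begin{equation}\label{eq_trunc}
Y^*_s\le\|b\|_\Lip\int_0^sY^*_r\,\Rd r+\int_0^s(1\wedge|G|)\,\Rd\pi^i+\sup_{r\le s}|R_r| .
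\end{equation}
To see this, stop $Y$ at the first time when $|Y|\ge1$. This does not change $Y^*$, and $|Y|\le Y^*$ before that time. It remains to use the subadditivity of $x\mapsto1\wedge x$. Moreover, as in \eqref{eq_thin},
\begin{equation}\label{eq_thin2}
\int_0^\infty1\wedge\big|\varphi(x)\idc{z\le f_\theta(x)}-\varphi(x')\idc{z\le f(x')}\big|\,\Rd z
\le C\big(1\wedge|x-x'|+|\theta-\ts|\big).
\end{equation}

These bounds show that \eqref{eq_limit} is well posed. For a bounded Borel function $\lambda$ on $[0,t]$, let $X^\lambda$ solve \eqref{eq_limit} at $\ts$ with $\lambda_r$ in place of $\bar\mu_r[f]$; it is built from one Poisson atom to the next. Applied to $Y=X^\lambda-X^{\lambda'}$, the bounds \eqref{eq_trunc} and \eqref{eq_thin2} and Gr\"onwall's lemma give
\[
|\bE f(X^\lambda_s)-\bE f(X^{\lambda'}_s)|\le C\,\bE Y^*_s\le C\int_0^s|\lambda_r-\lambda'_r|\,\Rd r .
\]
By Picard iteration, $\lambda\mapsto\bE f(X^\lambda_\cdot)$ has exactly one fixed point, as required.

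In the next lemma we average over the neurons before taking moments. This is the step that removes the condition $\varphi\equiv0$ of \cite{DLV}.

\begin{lemma}\label{lem_strong}
Let $p\ge2$ with $\int|u|^p\,\nu(\Rd u)<\infty$, and let $g$ be bounded and uniformly continuous. Then $Z_N(g)\to\mathcal N(0,\Lambda(g^{\otimes2}))$ in law, and for every $\eps>0$,
\[
\bP\big(|\Lambda_N(g)-\Lambda(g)|>\eps\big)=O(N^{-p/2}).
\]
\end{lemma}

\begin{proof}
Let $D_s=\frac1N\sum_i(X^i-\bar X^i)^*_s$. Apply \eqref{eq_trunc} to $X^i-\bar X^i$, with $G=H^i_\varphi-\bar H^i_\varphi$ and
\begin{align*}
R_s={}&\frac mN\sum_{j\ne i}\int_0^s\big(f_{\theta_N}(X^j_r)-f(\bar X^j_r)\big)\,\Rd r
+\frac1N\sum_{j\ne i}\int_0^suH^j_1\,\Rd\tilde\pi^j\\
&+m\int_0^s\Big(\frac1N\sum_{j\ne i}f(\bar X^j_r)-\bar\mu_r[f]\Big)\Rd r .
\end{align*}
The first term is bounded by $C\int_0^s(D_r+\gamma_N)\,\Rd r$. The suprema of the other two are $O(N^{-1/2})$ in $L^p$, by \eqref{eq_BDG} and by Hoeffding's inequality for bounded i.i.d.\ variables.

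Now average \eqref{eq_trunc} over $i$. By \eqref{eq_thin2}, the averaged Poisson integral has compensator at most $C\int_0^s(D_r+\gamma_N)\,\Rd r$. By \eqref{eq_BDG}, the supremum of its martingale part is $O(N^{-1/2})$ in $L^p$. Thus, for all $s\le t$,
\[
D_s\le C\int_0^sD_r\,\Rd r+C\gamma_N+\zeta_N,\qquad\text{where }\|\zeta_N\|_p\le CN^{-1/2}.
\]
Gr\"onwall's lemma gives $D_t\le C(\gamma_N+\zeta_N)$. Since $|g(x)-g(x')|\le\eps+C_\eps(1\wedge|x-x'|)$, it follows from \eqref{eq_thin} that $e_N(g)\le tB_0\eps+C_\eps(\gamma_N+\zeta_N)$ for every $\eps>0$. We conclude by \eqref{eq_errors}, the central limit theorem for $\bar Z_N(g)$, Markov's inequality for $\zeta_N$, and Hoeffding's inequality for $\bar\Lambda_N(g)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_reset}]
Well-posedness was shown above. Lemma~\ref{lem_strong} with $\theta_N=\ts$ and $p=2$ gives the conclusion of Proposition~\ref{prop_iid}, and Section~\ref{sec_lan} applies without change.
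\end{proof}

\subsection{Limit distribution and moments of the MLE}

\begin{proof}[Proof of Theorem~\ref{th_MLE}]
Fix $p\ge2$ with $\int|u|^p\,\nu(\Rd u)<\infty$. Call an event \emph{likely} if its complement has probability $O(N^{-p/2})$. Put
\[
I=I_t^\ts,\quad\psi_N=\dot f_{\theta_N}/f_{\theta_N},\quad\Delta_N=Z_N(\psi_N),\quad I_N=\Lambda_N(\psi_N^{\otimes2}).
\]
Comparing $\psi_N$ and $\psi$ with difference quotients of a small fixed step $\alpha$, Assumption~\ref{a5} gives $\|\psi_N-\psi\|_\infty\le C(\alpha+\gamma_N/\alpha)$ for large $N$. So $\psi_N\to\psi$ uniformly. By \eqref{eq_bounds} and Lemma~\ref{lem_strong}, $\Delta_N\to\mathcal N(0,I)$ in law, and $\{|I_N-I|\le\eps\}$ is likely for each $\eps>0$. By \eqref{eq_BDG}, $(\Delta_N)$ is bounded in $L^p$.

For $\theta\in\Theta$ write $v=\theta-\theta_N$, $h=\sqrt Nv$ and $\rho_\theta=f_\theta/f_{\theta_N}$, and set
\[
g_\theta=\frac{\log\rho_\theta-v\eT\psi_N}{N^{-1}+|v|^2},\qquad
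\eta_N=\frac1{\sqrt N}\sup_{\theta\in\Theta}|Z_N(g_\theta)|,\qquad
K_N(\theta)=\Lambda_N(\kappa(\rho_\theta)).
\]
Identity \eqref{eq_exact} at $\theta_N$ and Assumption~\ref{a5} give, for all $\theta\in\Theta$,
\begin{gather}
\big|\log L_t^{\theta/\theta_N}-h\eT\Delta_N+NK_N(\theta)\big|\le\eta_N(1+|h|^2),\label{eq_global}\\
\big|K_N(\theta)-\tfrac12v\eT I_Nv\big|\le C|v|^3 .\label{eq_K}
\end{gather}

\emph{Step 1: $\{\eta_N\le\eps\}$ is likely for each $\eps>0$.}
The numerator of $g_\theta$ is bounded by $C|v|^2$ and is Lipschitz in $\theta$, uniformly in $x$ and $N$. Hence $\|g_\theta\|_\infty\le C$ and $\|g_\theta-g_{\theta'}\|_\infty\le CN|\theta-\theta'|$. Let $\Theta_N$ be an $N^{-2}$-net of $\Theta$ with at most $CN^{2d}$ points, and let $J_N$ be the total number of spikes. By \eqref{eq_spikes},
\[
\eta_N\le N^{-1/2}\max_{\theta\in\Theta_N}|Z_N(g_\theta)|+CN^{-1}(1+J_N/N).
\]
The ratio $J_N/N$ is at most an average of Poisson variables of mean $tB_0$. We bound the $q$-th power of the maximum by the sum of the $q$-th powers and use \eqref{eq_BDG}. This gives $\|\eta_N\|_q\le C_qN^{2d/q-1/2}\le C_qN^{-1/4}$ for all $q\ge8d$. Markov's inequality with $q=\max(8d,2p)$ proves the claim.

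\emph{Step 2: for some $c>0$, it is likely that $K_N(\theta)\ge c|v|^2$ for all $\theta\in\Theta$.}
Since $I$ is positive definite, \eqref{eq_K} gives this in the region $|v|\le2\delta$, for some small $\delta>0$. For large $N$, the other parameters lie in the compact set $\{\theta\in\Theta:|\theta-\ts|\ge\delta\}$. On this set the Lipschitz function $K(\theta)=\Lambda(\kappa(f_\theta/f))$ is bounded below by some $2c'>0$, by Assumption~\ref{a7}. Moreover,
\[
\big|K_N(\theta)-\Lambda_N(\kappa(f_{\theta'}/f))\big|\le C(|\theta-\theta'|+\gamma_N).
\]
Applying Lemma~\ref{lem_strong} for $\theta'$ in a fixed, sufficiently fine finite net, we see that $\{\sup_\Theta|K_N-K|\le c'\}$ is likely. As $\Theta$ is bounded, the claim follows.

\emph{Step 3: moments.}
Let $\hat h=\sqrt N(\hat\theta^N_t-\theta_N)$. On the likely event where the bound of Step 2 holds and $\eta_N\le c/2$, inequality \eqref{eq_global} gives
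\[
0\le\log L_t^{\hat\theta^N_t/\theta_N}\le|\hat h|\,|\Delta_N|-\tfrac c2|\hat h|^2+\tfrac c2,
\]
so that $|\hat h|\le1+2|\Delta_N|/c$. Off this event, $|\hat h|\le\sqrt N\,{\rm diam}\,\Theta$. Hence $\hat h$ is bounded in $L^p$.

\emph{Step 4: limit law.}
We complete the square, as in the proof of \cite[Theorem 5.23]{vdV}. Both $\hat h$ and $h^\circ=I^{-1}\Delta_N$ are tight, and $\theta_N+h^\circ/\sqrt N\in\Theta$ with probability tending to one. By \eqref{eq_global}, \eqref{eq_K} and Step 1, the log-likelihood at either point equals $h\eT\Delta_N-\frac12h\eT Ih+o_\bP(1)$. Subtracting the two values, we get
\[
0\le-\tfrac12(\hat h-h^\circ)\eT I(\hat h-h^\circ)+o_\bP(1).
\]
Thus $\hat h-I^{-1}\Delta_N\to0$ in probability, and $\hat h\to\mathcal N(0,I^{-1})$ in law.
\end{proof}

\end{document}
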